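# Minimax-Optimal Per-Action Regret with Best-of-Both-Worlds Guarantees in Sleeping Bandits using Hedged Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sleeping bandits, an adversary activates at most $A$ of $K$ arms in each of $T$ rounds, and the learner is compared with each arm on the rounds where that arm is active. The best published bound on this per-action regret is $O(\sqrt{AT\ln(eK/A)})$. It is not $T$-optimal when new arms keep arriving, and it does not improve for stochastic losses. We introduce *hedged probing* and use it to prove that the minimax per-action regret against an oblivious adversary is $\Theta(\sqrt{AT})$, whatever the number of arms. We then obtain a single strategy that attains this rate without knowing $A$, adapts to the sizes of the active sets, and has logarithmic regret for stochastic losses. The optimal strategy comes from the minimax theorem and is not computationally efficient. An efficient variant keeps the stochastic guarantee and has adversarial regret $O(\sqrt{AT\ln(eK/A)})$.

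**Keywords:** sleeping bandits, per-action regret, minimax regret, best-of-both-worlds

## 1. Introduction

Sleeping bandits (Kleinberg et al., 2010) model sequential decisions whose options come and go. In round $t$, the learner is shown a set $\mathbb A_t\subseteq[K]$ of at most $A$ active arms, plays $I_t\in\mathbb A_t$, and observes only $\ell_{t,I_t}$. An oblivious adversary chooses the sets and the losses. The *per-action regret* against arm $a$ is

$$R_{T,a}=\mathbb E\Big[\sum_{t=1}^T \mathbb 1\{a\in\mathbb A_t\}(\ell_{t,I_t}-\ell_{t,a})\Big].\tag{1}$$

If the same $A$ arms are always active, the minimax regret is $\Theta(\sqrt{AT})$ (Auer et al., 2002; Audibert and Bubeck, 2009). For changing sets, Nguyen and Mehta (2024) proved an $O(\sqrt{AT\ln K})$ bound. Nguyen et al. (2025, Section 3.3) used stability-penalty matching to obtain

$$R_{T,a}=O\left(\sqrt{\frac{(K^{1-\alpha}-1)A^\alpha T}{\alpha(1-\alpha)}}\right),$$

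which is $O(\sqrt{AT\ln(eK/A)})$ for the best $\alpha\in(0,1)$.

For ordinary bandits, Nguyen et al. (2025) gave bounds that are at once data-dependent, best-of-both-worlds (BOBW) and $T$-optimal. Their sleeping bound falls short of this in two ways. When arms arrive at a constant rate, as advertisements and news articles do, $K$ grows with $T$, and the bound is $\sqrt{T\ln T}$ even for $A=2$. It also offers no improvement for stochastic losses. We remove both limitations.

The logarithm has a simple source in Follow-the-Regularized-Leader (FTRL). A good arm starts with weight about $1/K$ and must reach weight about $1/A$. With a learning rate that keeps the stability term at $\sqrt{AT}$, each of the $\log_2(K/A)$ doublings costs another $\sqrt{AT}$. We therefore run FTRL only on a short list of arms. Arms enter this list through a randomized test whose delay does not depend on $K$.

### 1.1 Main Contributions and Techniques

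Table 1 compares our results with earlier ones.

- Section 2 introduces the probe. Lemma 1 shows that it detects a good arm quickly, whatever the order of that arm's gains and losses. It also shows that each detection earns a profit.
- Section 3 proves that the minimax per-action regret is $\Theta(\sqrt{AT})$. The main difficulty is that a probe can win while the comparator sleeps and lose while it is active. We hedge this risk with posterior probabilities, while keeping each probe's data from influencing what that probe sees next.
- Section 4 turns this result into a data-dependent BOBW guarantee. To our knowledge, it is the first BOBW guarantee for per-action regret with adversarial active sets.

**Table 1.** Per-action regret, up to constant factors. $H$ is a sum of inverse gaps, defined in Section 1.2.

| Result | Adversarial | Stochastic | Efficient? |
|---|---|---|---|
| Kleinberg et al. (2010) | – | $H\ln T$ | ✓ |
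| Nguyen and Mehta (2024) | $\sqrt{AT\ln K}$ or $\sqrt{T\sqrt{AK}}$ | – | ✓ |
| Nguyen et al. (2025) | $\sqrt{AT\ln(eK/A)}$ | – | ✓ |
| **Theorem 2** | $\sqrt{AT}$ | – | × |
| **Theorem 4** | $\min\{\sqrt{AT},\sqrt{\ln(2A)\sum_t\lvert\mathbb A_t\rvert}\}$ | $H\ln T$ | × |
| **Remark 5** | $\sqrt{AT\ln(eK/A)}$ | $H\ln T$ | ✓ |

### 1.2 Problem Setup

We write $f\lesssim g$ if $f\le Cg$ for a universal constant $C$, and $x\wedge y=\min(x,y)$. We assume $T\ge3$, nonempty active sets, and losses in $[0,1]$. Losses in $[-1,1]$ reduce to this case by rescaling.

In the **adversarial regime**, the sequence $(\mathbb A_t,\ell_t)_{t\le T}$ is arbitrary, fixed before play, and unknown to the learner.

In the **stochastic regime**, the sets are still arbitrary and fixed in advance, while the vectors $\ell_t$ are i.i.d. with mean $\mu$. For $i\in\mathbb A_t$, let $\delta_{t,i}=\mu_i-\min_{j\in\mathbb A_t}\mu_j$. The *ordering regret* $\bar R_T=\mathbb E\sum_t\delta_{t,I_t}$ is at least $\max_aR_{T,a}$. We assume that the best active arm is unique in every round, and define

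$$\Delta_i=\min_{t:\ i\in\mathbb A_t,\ |\mathbb A_t|\ge2}\Big|\mu_i-\min_{j\in\mathbb A_t\setminus\{i\}}\mu_j\Big|,\qquad H=\sum_{i=1}^K\frac1{\Delta_i},$$

with $\Delta_i=1$ if there is no such round.

When an arm $I$ is drawn from a distribution $p$, the *estimated regret* against an arm $i$ in the support of $p$ is $\hat r_i=\ell_I-\ell_i\mathbb 1\{I=i\}/p_i$. Direct calculation gives

$$\hat r_i\le1,\qquad\sum_ip_i\hat r_i=0,\qquad\mathbb E[\hat r_i]=\langle p,\ell\rangle-\ell_i,\qquad\mathbb E[\hat r_i^2]\le\frac{1-p_i}{p_i}.\tag{2}$$

Our FTRL updates use the domain $\mathcal Q=\{q\in\mathbb R_+^K:\sum_iq_i\le1\}$.

## 2. Probing an Arm with a Counter

A *probe* with rate $\theta\in(0,1]$ and integer threshold $\kappa\ge1$ faces signals $x_1,\dots,x_n\in\{-1,0,1\}$. It keeps a counter, starting from some $W_0\in\{0,\dots,\kappa-1\}$. At step $t$, it tosses a fresh coin that shows heads with probability $\theta$. It sets $e_t=1$ if the coin shows heads or $W_{t-1}>0$, and $e_t=0$ otherwise. It then updates

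$$W_t=\max(0,\,W_{t-1}+e_tx_t).$$

The probe raises an *alarm* at the first time $\alpha$ with $W_\alpha=\kappa$, and $\alpha=\infty$ if there is none.

**Lemma 1.** *Let $X_t=\sum_{s\le t}x_s$ and $h_t=\max\{0,\ \max_{0\le s\le t}X_s-\kappa+1\}$.*

*(a) If $W_0=0$, then for $t\le\alpha\wedge n$, the sum $\sum_{s\le t}e_sx_s$ is at least $W_t$ minus the number of heads up to step $t$.*

*(b) If the signals are fixed in advance, then $\theta\,\mathbb E[h_{\alpha\wedge t}]\le\mathbb P(\alpha\le t)$ for all $t\le n$. In particular, $\mathbb E[\max_{0\le s\le\alpha\wedge n}X_s]\le\kappa-1+1/\theta$.*

**Proof.** The truncation at zero acts only if $W_{t-1}=0$ and the coin shows heads, and then it adds at most one. This proves (a).

For (b), let $l\le t$ be the first time at which $X$ attains its maximum over $[0,t]$. For each $z\in\{0,\dots,h_t-1\}$, consider the step at which $X$ leaves $z$ for the last time before $l$. Suppose the coin of that step shows heads. By induction, $W_s\ge X_s-z\ge1$ from then until time $l\wedge\alpha$. Since $X_l-z\ge\kappa$, the alarm occurs by time $l$.

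These $h_t$ steps are distinct and deterministic, so $\mathbb P(\alpha>t)\le(1-\theta)^{h_t}$. The increments of $h$ lie in $\{0,1\}$, and therefore

$$\mathbb E[h_{\alpha\wedge t}]=\sum_{s\le t}(h_s-h_{s-1})\mathbb P(\alpha\ge s)\le\sum_{i<h_t}(1-\theta)^i=\frac{1-(1-\theta)^{h_t}}\theta\le\frac{\mathbb P(\alpha\le t)}\theta.\qquad\blacksquare$$

We will give each unlisted arm a probe whose signals measure its advantage over a base learner, in about a $1/A$ fraction of its active rounds. With $\kappa\approx1/\theta$, part (b) limits the regret against the arm to $O(A/\theta)$ before its alarm. By part (a), all probes together lose $O(\theta T)$, and each alarm earns $\kappa$, which pays for a longer list. The choice $\theta=\sqrt{A/T}$ balances these terms.

This outline needs two conditions:

- **(I)** The loss of the probes must be small on the rounds where the comparator is active. Part (a) controls only the total.
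- **(II)** The signals of a probe must not depend on its own coins.

For (I), we scale each probe's stake inversely to the posterior probability that the comparator is active. Stakes can be scaled only by a bounded factor, so rounds must first be sorted into levels by this probability. Using the probes' own data for the sorting would violate (II). The next section resolves this conflict.

## 3. Application I: The Minimax Per-Action Regret

**Theorem 2.** *For all $K,A,T$, there is a strategy such that, for every sequence with $|\mathbb A_t|\le A$ and every arm $a$,*

$$R_{T,a}\lesssim\sqrt{AT}.$$

*Hence the minimax per-action regret is $\Theta(\sqrt{AT})$ whenever $2\le A\le\min(K,T)$.*

**Remark 3.** The theorem covers infinitely many arms: at most $AT$ arms ever appear, and they can be renamed in order of appearance. The lower bound is the $A$-armed bound of Auer et al. (2002, Theorem 5.1). Obliviousness is used through Lemma 1(b), and we make no claim for adaptive adversaries.

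### 3.1 Reduction to a Bayesian Problem

We may assume $A\le T$, since the regret is at most $T$. We may also assume binary losses. Indeed, replacing each observed loss by a Bernoulli variable with that mean is equivalent to playing against a sequence rounded in advance, and preserves (1).

Both players now have finitely many pure strategies, where the adversary picks $\omega=((\mathbb A_t,\ell_t)_{t\le T},a^*)$. Write $\chi_t=\mathbb 1\{a^*\in\mathbb A_t\}$. By von Neumann's minimax theorem, it suffices to show that, for every known prior on $\omega$, some randomized strategy satisfies

$$\mathbb E\sum_{t=1}^T\chi_t(\ell_{t,I_t}-\ell_{t,a^*})\lesssim\sqrt{AT}.\tag{3}$$

### 3.2 The Strategy

**Levels.** Let $m$ be the largest integer with $2^m\le\min\{T/A,\ln^2(eT)\}$. Each round is assigned a level $k\in\{0,\dots,m\}$. Each level has its own list, base learner, probes and hedgers, with parameters

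$$\rho=2^{-k},\quad\theta=\sqrt{\frac A{\rho T}}\le1,\quad\Lambda=2\ln\frac{2A}\rho,\quad N=\Big\lceil\frac{7000\Lambda}{\rho^2}\Big\rceil,\quad\kappa_1=\Big\lceil\frac1{N\theta}\Big\rceil,\quad\kappa_2=\Big\lceil\frac1\theta\Big\rceil.$$

We suppress the index $k$ and break all ties by arm index.

**Stages.** At a level $k<m$, every arm starts in *stage 1*. It may move to *stage 2* and later be *listed*, which is permanent. In stage $s$, the arm has a probe with rate $\theta$ and threshold $\kappa_s$, started from zero. The arms entering stage 2 are divided, in order of entry, into *groups* of $N^4$ arms. At level $m$, arms are listed as soon as they appear.

**Base learner.** The base learner runs FTRL on the positions $i\in[K]$ of the list. Let $E_t$ be the set of positions occupied by active arms, and let $\beta=8A/\theta$. It computes

$$q_t=\arg\max_{q\in\mathcal Q}\ \sum_{s<t}\langle g_s,q\rangle-\sum_i\phi_i(q_i),$$

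where $s$ ranges over the rounds of this level and

$$\phi_i(x)=\beta\Big(x\ln(Ax)-\frac{1+Ax}A\ln(1+Ax)+2x\ln\big(e+\tfrac iA\big)\Big).$$

It proposes an arm $B_t\sim b_t$, where $b_t$ is $q_t$ restricted to $E_t$ and normalized. If $E_t$ is empty, $b_t$ is a point mass on an active arm. The gains are $g_{t,i}=\mathbb 1\{i\in E_t\}(\hat r_{t,i}-\theta)$. The estimates use $b_t$, $B_t$ and the loss vector $\ell'_t$ of Algorithm 1.

**Public record.** The learner keeps one *public record* for all levels. It contains:

- the variables $\mathbb A_t,J_t,B_t,\ell'_{t,B_t}$ of Algorithm 1;
- all changes of stage and of the lists, all ends of phases, and all group failures;
- any values that Algorithm 1 explicitly publishes.

The actions $I_t$, the coins and the counters are not recorded. Let $w_t$ be the posterior probability of $a^*\in\mathbb A_t$ given the public record, just after $\mathbb A_t$ is added.

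**Hedgers.** A level $k<m$ has one *hedger* for every subset $S\subseteq[K]$ and one for every group $G$. Each round selects at most one arm $J_t$ for probing. A round of this level *belongs to* $S$ if $J_t$ is in stage 1 and $J_t\in S$. It belongs to $G$ if $J_t$ is in stage 2 and in group $G$.

A hedger $V$ knows the public record and the probe values $Y_s$ of the past rounds that belong to it. Let $w_t^V$ be its posterior probability of $a^*\in\mathbb A_t$ at the instant when $w_t$ is computed. The hedger *agrees* in round $t$ if $w_t/2\le w_t^V\le2w_t$.

**Phases.** Stage 1 of each level is divided into *phases*. At the start of a phase, all hedgers $S$ are *alive*, no arm is *flagged*, and all stage-1 counters are set to zero. A private threshold $U$ is drawn uniformly from $[1/8,1/4]$. With $\mathbb P_S$ and $\mathbb E_S$ referring to a uniformly random subset, define after Step 3 of round $t$

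$$F_t=\mathbb P_S(S\text{ is dead}),\qquad F_t^j=\mathbb P_S(S\text{ is dead}\mid j\notin S).$$

Both quantities are zero at the start of the phase.

---

**Algorithm 1: Hedged probing, round $t$**

1. Record $\mathbb A_t$ and use level $k=\min\{m,\lfloor\log_2(1/w_t)\rfloor\}$, with $k=m$ if $w_t=0$. If $k=m$, list all active arms. Compute $b_t$.
2. Draw $J_t$, equal to each active arm with probability $1/A$ and to $\bot$ otherwise. If $J_t$ is $\bot$ or listed, set $e_t=0$ and $\bar u_t=1$. Otherwise, obtain $e_t$ from the probe of $J_t$.
3. Set the stakes below. All other stakes $v_t^V$ are zero.
   - If $J_t$ is in stage 1, every hedger $S$ that disagrees becomes dead. Set $v_t^S=4\rho/w_t^S$ for each alive $S\ni J_t$, and set $\bar u_t=2\,\mathbb E_S[v_t^S]$.
   - If $J_t$ is in stage 2 and its group $G$ agrees, set $\bar u_t=v_t^G=4\rho/w_t^G$. If $G$ disagrees, it *fails*: set $\bar u_t=0$ and publish all values $Y_s$ known to $G$.
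4. Set $u_t=\max(1,\bar u_t)$. Draw $B_t\sim b_t$ and $\xi_t$ uniformly from $[0,18)$. Play $J_t$ if $e_t=1$ and $\xi_t<u_t$. Otherwise play $B_t$.
5. Update the base learner with $\ell'_t=\ell_t\mathbb 1\{\xi_t\ge17\}$. Let $y_t=0$ if $J_t=\bot$, and otherwise
$$y_t=\ell_{t,B_t}\mathbb 1\{16\le\xi_t<17\}-\ell_{t,J_t}\mathbb 1\{\xi_t<1\}.$$
   Set $Y_t=e_ty_t$. If $J_t$ has a probe, update it with the signal $y_t$.
6. On an alarm, move $J_t$ from stage 1 to stage 2, or from stage 2 to the list. If a group failed, list all its current members.
7. Flag every arm $j$ with $|F_t-F_t^j|>1/N$. If $F_t\ge U$, publish all stage-1 values $Y_s$ of this level, move the flagged stage-1 arms to stage 2, and start a new phase.

---

At a level $k<m$, we have $\rho/2<w_t\le\rho$. Every nonzero stake therefore lies in $[2,16]$, and $1\le u_t\le16$. It follows that $Y_t$ and $\ell'_{t,B_t}$ are observable. Conditionally on $\omega$ and on everything before Step 4, for $J_t\ne\bot$,

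$$\mathbb E[y_t]=\frac{\langle b_t,\ell_t\rangle-\ell_{t,J_t}}{18},\qquad\mathbb E[\ell_{t,I_t}]=\langle b_t,\ell_t\rangle-u_t\,\mathbb E[Y_t].\tag{4}$$

The second identity also holds for $J_t=\bot$.

The posteriors are defined by induction on time, under the prior and this strategy. Each is a fixed function of finite-valued data, defined arbitrarily on data of probability zero.

### 3.3 Proof Sketch for Theorem 2

By (4), the regret of a level is the regret of its base learner minus $\mathbb E\sum_t\chi_tu_tY_t$. A hedger with a nonzero stake has $w_t^Vv_t^V=4\rho$. Its share of this sum is therefore $4\rho\sum_tY_t$, up to the movement of its posterior. Lemma 1(a) controls the sum, and a martingale argument controls the movement independently of $K$. This gives condition (I).

For condition (II), a probe's data affect the public record only through its alarm, the failure of its group, or the end of a phase. The first two events promote the arm. The third is nearly independent of the arm's data unless the arm is flagged, and Bessel's inequality shows that few arms are flagged.

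Stage 1 handles any number of arms, but its expected number of phases can be of order $N$. It needs the low threshold $\kappa_1$ and so promotes too many arms. Stage 2 has no resets and filters these arms at the full threshold. Level $k<m$ then contributes $O((k+1)2^{-k/2}\sqrt{AT}+N)$, and these terms sum to $O(\sqrt{AT})$. Appendix B gives the full proof.

## 4. Application II: Data-dependent BOBW Bounds

Let $T_d(t)$ be the number of rounds $s\le t$ with $2^{d-1}<|\mathbb A_s|\le2^d$, and define

$$\Gamma_t=\sum_{d\ge0}\sqrt{2^d\,T_d(t)}.$$

For each size class $d$, run the strategy of Theorem 2 with $A=2^d$ on successive blocks of $1,2,4,\dots$ rounds of that class. An unfinished block can be padded with zero losses in the analysis. The resulting strategy, which we call the *fallback*, has per-action regret $O(\Gamma_t)$ on every sequence of length $t$.

We combine the fallback with the *monitor* in Algorithm 2. The monitor follows a confidence-bound rule and adds enough exploration to keep its estimated regrets small when losses are stochastic. All its sums and counts refer only to the rounds it has played.

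---

**Algorithm 2: Monitor, round $t$**

1. Let $c_t\in\arg\min_{i\in\mathbb A_t}\big(\hat\mu_i-\sqrt{2\ln(T)/s_i}\big)$, where $s_i$ and $\hat\mu_i$ are the number and the mean of the observed losses of arm $i$. Arms with $s_i=0$ come first.
2. Set $n_{t,i}=\#\{s\le t:i\in\mathbb A_s\setminus\{c_s\}\}$ and $z_{t,i}=1+\sum_{s<t}\mathbb 1\{c_s=i\}(1-p_{s,i})$. Let $\beta_{t,i}=\sqrt{n_{t,i}}+\sqrt{z_{t,i}}$.
3. Compute $q_t=\arg\max_{q\in\mathcal Q}\ \langle\hat R_{t-1},q\rangle+16\sum_i\beta_{t,i}\sqrt{q_i}$.
4. Draw $I_t\sim p_t$, where $p_{t,i}\propto q_{t,i}+\mathbb 1\{i=c_t\}$ on $\mathbb A_t$.
5. Set $\hat R_{t,i}=\hat R_{t-1,i}+\mathbb 1\{i\in\mathbb A_t\}\hat r_{t,i}$, starting from $\hat R_0=0$.

---

The combined strategy checks in each round, after seeing $\mathbb A_t$, whether the current estimates satisfy

$$\max_i\hat R_i\ge\sqrt T+\Gamma_t.\tag{5}$$

If (5) is false, the monitor plays the round. The first two times it is true, a fresh monitor replaces the current one and plays the round. After that, the fallback plays each round where (5) is true, and the third monitor skips that round.

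**Theorem 4.** *The combined strategy needs only $K$ and $T$. With $A=\max_t|\mathbb A_t|$, it has the following guarantees simultaneously for every arm $a$.*

- *In the adversarial regime,*
$$R_{T,a}\lesssim\Gamma_T\lesssim\min\Big\{\sqrt{AT},\ \sqrt{\ln(2A)\textstyle\sum_t|\mathbb A_t|}\Big\}.$$
- *In the stochastic regime,*
$$R_{T,a}\lesssim H\ln T\qquad\text{and}\qquad\bar R_T\lesssim H\ln T+\frac{(H\ln T)^3}{\sqrt T}.$$

**Proof.** (Sketch) Rule (5) caps the unbiased regret estimates of each monitor at $O(\Gamma_T)$, which gives the adversarial bound. In the stochastic regime, a self-bounding argument shows that the monitor's regret and its largest estimate both have expectation $O(H\ln T)$. The fallback plays only while $\Gamma_t$ is below that estimate, so its regret has the same order. Appendix C gives the details. ∎

**Remark 5.** For distinct means $\mu_{(1)}<\dots<\mu_{(K)}$, we have $H\le2\sum_i(\mu_{(i+1)}-\mu_{(i)})^{-1}$. For large $T$, the ordering regret thus matches the purely stochastic guarantee of Kleinberg et al. (2010). If all arms are always active, $H\ln T$ is the usual sum-of-inverse-gaps bound, up to a factor of two.

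For an efficient variant, replace Theorem 2 in the fallback by the base learner, run on the true losses with all arms listed. The proof of Lemma 6 bounds its regret by $24(A/\theta)\ln(e+K/A)+\theta T$. Tune $\theta$ in each block, and multiply the $d$-th term of $\Gamma_t$ by $\sqrt{\ln(e+K/2^d)}$. The proof of Theorem 4 then gives adversarial regret $O(\sqrt{AT\ln(eK/A)})$ with the same stochastic bounds.

## 5. Conclusion and Future Works

Against an oblivious adversary, sleeping bandits with at most $A$ active arms have the same minimax rate as ordinary $A$-armed bandits. This rate is compatible with logarithmic regret for stochastic losses. The main remaining question is whether a polynomial-time algorithm attains it. We also do not know whether the factor $\ln(2A)$ in Theorem 4 is necessary.

## Appendix A. Related Works

**Sleeping bandits.** Per-action regret originates in the full-information work of Freund et al. (1997) and Blum and Mansour (2007). Gaillard et al. (2023) study an internal version under bandit feedback. Running FTRL on estimated regrets and restricting its weights to the active arms follows Nguyen and Mehta (2024) and Nguyen et al. (2025).

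**Techniques.** The counter of a probe is Page's (1954) CUSUM statistic. Randomly timed re-exploration appears in Auer et al. (2019). Bubeck et al. (2019) and Zhang (2026a) exploit obliviousness for other notions of regret. The Bayesian reduction and the use of posterior movement follow Bubeck et al. (2015), Russo and Van Roy (2016), and Lattimore and Szepesvári (2019). The random phase threshold is in the spirit of the sparse vector technique (Dwork and Roth, 2014). The count of flagged arms is the standard list-size argument for the Hadamard code.

**Best-of-both-worlds bounds.** Switching to an adversarial algorithm after a failed test goes back to Bubeck and Slivkins (2012). Our monitor combines the index rule of Kleinberg et al. (2010), a favored candidate arm as in Dann et al. (2023), and the self-bounding analysis of Zimmert and Seldin (2021). Like Nguyen et al. (2025), it uses a separate learning rate for each arm. For ordinary bandits, Zhang (2026b) recently combined a minimax-optimal first-order bound with BOBW.

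## Appendix B. Proofs for Section 3

### B.1 Proof for Theorem 2

Fix a level. Sums over $t$ range over its rounds unless stated otherwise. We use the following counts:

- $L$ is the final length of the list.
- $N_1$ is the number of phases started, and $N_2$ is the number of group failures.
- $Q_1$ is the number of stage-1 alarms.
- $Q_2$ is the number of stage-2 alarms in rounds without a failure.

Let $r_t=\chi_t(\langle b_t,\ell_t\rangle-\ell_{t,a^*})$. Whether $a^*$ is listed in round $t$ refers to the moment when $b_t$ is computed. The following four lemmas are proved in Section B.2.

**Lemma 6.** *For $k\le m$,*
$$\mathbb E\sum_t\mathbb 1\{a^*\text{ listed}\}\,r_t\le432\,\frac A\theta\,\mathbb E\ln\Big(e+\frac LA\Big)+18\theta\rho T.$$

**Lemma 7.** *For $k<m$, we have $\mathbb EN_1\le N$ and $\mathbb EN_2\le N$. At most $12N^3$ arms are flagged in any phase.*

**Lemma 8.** *For $k<m$, we have $\mathbb E\sum_t\mathbb 1\{a^*\text{ not listed}\}\,r_t\lesssim A/\theta$.*

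**Lemma 9.** *For $k<m$,*
$$\mathbb E\sum_t\chi_tu_tY_t\ge\frac{4\rho}\theta\,\mathbb EQ_2-O\Big(\theta\rho T+\frac\Lambda\theta+N\Big).$$

**Proof.** (Of Theorem 2) By (4), a level contributes $\mathbb E\sum_t(r_t-\chi_tu_tY_t)$ to (3).

First let $k<m$, so that $L\le Q_2+N^4N_2$. Put $\lambda=e+108/\rho+N^5/A$. The inequality $\ln x\le\ln\lambda+x/\lambda$ and Lemma 7 give

$$432\,\frac A\theta\,\mathbb E\ln\Big(e+\frac LA\Big)\le432\,\frac A\theta(1+\ln\lambda)+\frac{4\rho}\theta\,\mathbb EQ_2.$$

Lemma 9 cancels the last term. Since $\ln^5(2A)\lesssim A$, we have $N^5/A\lesssim4^{5k}(k+1)^5$, and hence $\ln\lambda\lesssim k+1$. Also, $\Lambda\lesssim(k+1)A$. By Lemmas 6, 8 and 9, the level contributes

$$O\Big(\frac{(k+1)A}\theta+\theta\rho T+N\Big)=O\big((k+1)2^{-k/2}\sqrt{AT}+N\big).$$

The first terms sum over $k$ to $O(\sqrt{AT})$. The values of $N$ sum to $O(4^m\ln(2T))\lesssim\ln^5(eT)\lesssim\sqrt T$.

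At level $m$, we have $Y_t=0$ and $L\le AT$. Its contribution is at most $\mathbb E\sum_t\chi_t=\mathbb E\sum_tw_t\le\rho T$. By Lemma 6, it is also $O(\sqrt{\rho AT}\ln(eT))$. The maximality of $m$ gives $\rho<2A/T$ or $\rho<2/\ln^2(eT)$. In either case, one of these two bounds is $O(\sqrt{AT})$. This proves (3). ∎

### B.2 Proofs for the Base Learner, Probes and Hedgers

**Proof.** (Of Lemma 6) We have $\phi_i''(x)=\beta/(x(1+Ax))$ and $\beta\ge8A$, so Lemma 11 applies.

Write $\pi_i=(e+i/A)^{-2}$. The function $\phi_i$ is minimized where $Ax/(1+Ax)=\pi_i$, and its minimum is $(\beta/A)\ln(1-\pi_i)\ge-2\beta\pi_i/A$. Since $\sum_i\pi_i\le A/e$, the regularizer is at least $-\beta$. Moreover, $\phi_i(0)=0$ and $\phi_i(1)\le2\beta\ln(e+i/A)$.

By (2), $\langle g_t,q_t\rangle=-\theta q_t(E_t)$. In Lemma 11, take the comparator to be the unit vector at the position of $a^*$, or zero if $a^*$ is never listed. On every sample path,

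$$\sum_t\mathbb 1\{a^*\text{ listed}\}\chi_t(\hat r_{t,a^*}-\theta)\le3\beta\ln\Big(e+\frac LA\Big)+\sum_t\Big(\sum_{i\in E_t}\frac{2g_{t,i}^2}{\phi_i''(q_{t,i})}-\theta q_t(E_t)\Big).$$

Condition on $\omega$ and on the history through Step 1 of round $t$. For $i\in E_t$, (2) and $\theta\le1$ give $\mathbb E[g_{t,i}^2]\le2q_t(E_t)/q_{t,i}$. The inner sum therefore has expectation at most

$$\frac{4q_t(E_t)}\beta\sum_{i\in E_t}(1+Aq_{t,i})\le\frac{8A}\beta q_t(E_t)=\theta q_t(E_t).$$

Under the same conditioning, $\chi_t\hat r_{t,a^*}$ has mean $r_t/18$ when $a^*$ is listed. Finally, $\mathbb E\sum_t\chi_t=\mathbb E\sum_tw_t\le\rho T$. Taking expectations and multiplying by $18$ proves the lemma. ∎

In the remaining proofs, $P$ is the public posterior of $a^*$ and $P^V$ is the posterior of hedger $V$. We evaluate them at time zero and at three instants of every round: after $\mathbb A_t$ is recorded, after Step 3, and at the end. Information only increases, so all these processes are martingales. We use the divergence $D$ of Lemma 10.

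**Proof.** (Of Lemma 7)

*Failures.* Whether $G$ fails is determined by $J_t$ and by what $G$ knows. Given $\mathbb A_t$, the draw of $J_t$ is independent of the past and of $\omega$. After a failure, the public record contains exactly what $G$ knows. Thus $P(\mathbb A_t)$ moves from $w_t$ to $w_t^G$, a change of more than $\rho/4$. Lemma 10 gives $\mathbb EN_2\le96\Lambda/\rho^2\le N$.

*Phases.* Say that a posterior *moves* in a phase if, at some instant, it assigns some set of at most $A$ arms a probability that differs by more than $\rho/8$ from its value at the start of the phase. The start of a phase and the first such instant are stopping times. By Lemma 10, each posterior moves in at most $384\Lambda/\rho^2$ phases in expectation.

At the start of a phase, all stage-1 values of this level are public, so $P^S=P$ for every $S$. If $S$ dies in round $t$, then $|w_t^S-w_t|>\rho/4$. Hence $P^S$ or $P$ moves in that phase. At least a $1/8$ fraction of the subsets die in every completed phase. Therefore

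$$\mathbb EN_1\le1+8\cdot2\cdot384\Lambda/\rho^2\le N.$$

*Flags.* Fix a phase and let $f_t(S)=\mathbb 1\{S\text{ is dead in round }t\}$. Let $\sigma_j(S)=1$ if $j\in S$ and $-1$ otherwise. Then $F_t-F_t^j=\mathbb E_S[f_t\sigma_j]$. The functions $\sigma_j$ are orthonormal, so Bessel's inequality gives $\sum_j(F_t-F_t^j)^2\le1$.

Divide the rounds of the phase into at most $3N$ classes according to $\lfloor2NF_t\rfloor$. Since $f_t$ is nondecreasing in $t$, each $\mathbb E_S[f_t\sigma_j]$ changes by at most $1/(2N)$ within a class. An arm flagged in a class thus has $|F_t-F_t^j|>1/(2N)$ in the first round of that class. There are at most $4N^2$ such arms per class. ∎

**Proof.** (Of Lemma 8) Fix $\omega$ and write $j=a^*$. In this proof, $t$ ranges over all rounds. Let $x_t=y_t$ if round $t$ has level $k$ and $J_t=j$, and let $x_t=0$ otherwise. The level and the stage of $j$ are determined before $J_t$ is drawn. By (4), the quantity in the lemma equals

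$$18A\ \mathbb E\sum_t\mathbb 1\{j\text{ is in stage 1 or 2 of level }k\}\,x_t.\tag{6}$$

Generate all random choices from independent seeds drawn in advance, with a separate coin for each level, arm and round.

We will use the following observation. The stakes affect only $I_t$. The quantities $y_t$, $Y_t$ and $\ell'_t$ are defined without reference to $I_t$, and $\omega$ is fixed. The stakes therefore affect neither the public record nor any probe.

*Stage 2.* Condition on the history when $j$ enters stage 2, and on all future seeds except the level-$k$ coins of $j$. Define a *reference run* that continues the algorithm but suppresses the alarm of $j$ and all failures of its group.

The new values $Y_t$ of $j$ are read only by its own counter and by its group's hedger. By the observation, the public record and the signals $x_t$ of the reference run are deterministic. The real run has the same signals up to and including the round in which $j$ is listed. That round is no later than the alarm time on the reference signals. By Lemma 1(b), stage 2 contributes at most $\kappa_2-1+1/\theta\le2/\theta$ to the expectation in (6).

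*Stage 1.* Consider a phase at whose start $j$ is in stage 1, and let all sums begin at that point. Condition on the earlier history and on all future seeds except the threshold $U$ of this phase and the level-$k$ coins of $j$. The reference run now suppresses the alarm of $j$ and the end of this phase.

The new values $Y_t$ of $j$ are read only by its own counter and by the hedgers $S\ni j$. Deaths and flags do not enter the public record before the phase ends. In the reference run, the public record, the signals $x_t$ and the fractions $F_t^j$ are therefore deterministic. The fractions $F_t$ depend on the coins of $j$ but not on $U$.

In this run, define the following times, each infinite if the event never occurs:

- $\alpha$ is the alarm time of $j$.
- $\iota$ is the first round in which $j$ is flagged.
- $\tau$ is the first round with $F_t\ge U$.

The real run keeps $j$ in stage 1 of this phase through round $\alpha\wedge\tau\wedge T$, and it has the same signals until then. Let $\alpha'=\alpha\wedge\iota$ and $p=\mathbb P(\alpha'\le\tau\wedge T)$.

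The numbers $\gamma_t=\mathbb P(U>F_{t-1}^j)$ are deterministic and nonincreasing. On $\{\alpha'\ge t\}$, we have $|F_{t-1}-F_{t-1}^j|\le1/N$. The density of $U$ is at most $8$, so on this event

$$\big|\mathbb P(\tau\ge t\mid\text{coins})-\gamma_t\big|\le8/N.\tag{7}$$

Let $h_t$ be as in Lemma 1, with threshold $\kappa_1$. Since $\alpha'\le\alpha$, that lemma gives for every $n\le T$

$$\theta\sum_{t\le n}(h_t-h_{t-1})\mathbb P(\alpha'\ge t)\le\sum_{t\le n}\mathbb P(\alpha'=t)\le1.\tag{8}$$

Apply (7), then summation by parts in (8), and then (7) again:

$$\begin{aligned}\theta\,\mathbb E[h_{\alpha'\wedge\tau\wedge T}]&=\theta\sum_{t\le T}(h_t-h_{t-1})\mathbb P(\alpha'\ge t,\ \tau\ge t)\\&\le\theta\sum_{t\le T}(h_t-h_{t-1})\mathbb P(\alpha'\ge t)\gamma_t+\frac8N\\&\le\sum_{t\le T}\mathbb P(\alpha'=t)\gamma_t+\frac8N\ \le\ p+\frac{16}N.\end{aligned}$$

The sum of the signals through round $\alpha'\wedge\tau\wedge T$ is at most $\kappa_1-1+h_{\alpha'\wedge\tau\wedge T}$.

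Further signals count only on the event $\{\iota<\alpha,\ \iota\le\tau\wedge T\}$. This event has probability at most $p$, and it is determined by $U$ and the coins through round $\iota$. The later coins are fresh. By Lemma 1(b), the remaining sum has conditional expectation at most $2/\theta$.

Since $\kappa_1-1\le1/(N\theta)$, the phase contributes at most $(3p+17/N)/\theta$. On $\{\alpha'\le\tau\wedge T\}$, this is the last phase that $j$ starts in stage 1. The terms $p$ therefore sum over phases to at most one in expectation. By Lemma 7, stage 1 contributes at most $20/\theta$. Thus (6) is at most $18\cdot22\,A/\theta$. ∎

**Proof.** (Of Lemma 9) In a stage-1 round that does not end a phase, $F_t<1/4$. At least a quarter of all subsets are then alive and contain $J_t$, so $\bar u_t\ge1$. Hence $u_t\ne\bar u_t$ only at the end of a phase or at a failure, and

$$\mathbb E\sum_t\chi_tu_tY_t\ge\mathbb E\sum_t\chi_t\bar u_tY_t-2N.\tag{9}$$

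Fix a hedger $V$. Let $P_t^{V,-}$ be its posterior just after $\mathbb A_t$ is recorded, and let $P_t^{V,+}$ be its posterior at the end of the round. Put $D_t^V=D(P_t^{V,+},P_t^{V,-})$. The hedger knows $v_t^VY_t$ at the end of the round, so

$$\mathbb E[\chi_tv_t^VY_t]=\mathbb E[P_t^{V,+}(\mathbb A_t)\,v_t^VY_t].$$

When $v_t^V>0$, we have $w_t^Vv_t^V=4\rho$, $v_t^V\le16$ and $w_t^V\le2\rho$. Lemma 10 then gives

$$\mathbb E[\chi_tv_t^VY_t]\ge\mathbb E\Big[\mathbb 1\{v_t^V>0\}\Big(4\rho Y_t-16\theta\rho-\frac{80}\theta D_t^V\Big)\Big].\tag{10}$$

Let $C_s$ be the number of heads among the coins tossed in Step 2 for arms in stage $s$. At most one such coin is tossed per round, so $\mathbb E[C_1+C_2]\le\theta T$.

*Stage 1.* Fix $S$, a phase and an arm $j\in S$. The rounds with $J_t=j$ and $v_t^S>0$ form an initial segment of the steps of that probe, so Lemma 1(a) applies to them. An alarm in a round that does not end a phase is counted by at least a quarter of all subsets. Each head is counted by at most half of them. Thus

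$$\mathbb E_S\sum_t\mathbb 1\{v_t^S>0\}Y_t\ge\frac{\kappa_1(Q_1-N_1)}4-\frac{C_1}2.$$

By (10) and Lemma 10, the stage-1 rounds contribute at least

$$\mathbb E\big[2\rho\kappa_1(Q_1-N_1)-4\rho C_1\big]-32\theta\rho T-\frac{160\Lambda}\theta\tag{11}$$

to the sum on the right of (9).

*Stage 2.* A failure lists every current member of the group. The rounds counted for each probe thus again form an initial segment, and

$$\sum_G\sum_t\mathbb 1\{v_t^G>0\}Y_t\ge\kappa_2Q_2-C_2.$$

Let $M$ be the number of groups that ever receive an arm. Apply Lemma 10 to each group's hedger from the time its first member arrives. The stage-2 rounds contribute at least

$$\mathbb E\big[4\rho\kappa_2Q_2-4\rho C_2\big]-16\theta\rho T-\frac{80\Lambda}\theta\,\mathbb EM.\tag{12}$$

Groups are determined by order of entry alone, regardless of failures. By Lemma 7, $M\le1+(Q_1+12N^3N_1)/N^4$, so $\mathbb EM\le13+\mathbb EQ_1/N^4$. Since $80\Lambda/(\theta N^4)\le2\rho/(\theta N)\le2\rho\kappa_1$, the terms involving $Q_1$ in (11) and (12) have a nonnegative sum.

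Finally, $\kappa_1\mathbb EN_1\le N+1/\theta$ and $\kappa_2\ge1/\theta$. Adding (11) and (12) and using (9) proves the lemma. ∎

### B.3 Technical Lemmas

**Lemma 10.** *Let $\varepsilon=\rho/A$ and $\psi(x)=(x+\varepsilon)\ln(1+x/\varepsilon)$. Let $D$ be the Bregman divergence of $\Psi(P)=\sum_a\psi(P_a)$.*

*(a) For a finite martingale $(P_n)$ of distributions on $[K]$ and stopping times $\sigma_1\le\tau_1\le\sigma_2\le\tau_2\le\cdots$,*
$$\mathbb E\Big[\sum_iD(P_{\tau_i},P_{\sigma_i})\,\Big|\,\mathcal F_{\sigma_1}\Big]\le\Lambda.$$

*(b) For distributions $P,P'$ and a set $E$ with $|E|\le A$, let $x=|P'(E)-P(E)|$. Then $D(P',P)\ge x^2/6$. If $P(E)\le2\rho$, then also $x\le\theta\rho+5D(P',P)/\theta$.*

**Proof.** Convexity gives $0\le\psi(x)\le x\psi(1)$ on $[0,1]$, so $0\le\Psi\le\psi(1)\le\Lambda$. By optional stopping, the linear part of each divergence has conditional mean zero. The sum in (a) is then at most the expected total increase of the submartingale $\Psi(P_n)$.

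Since $\psi''(x)=1/(x+\varepsilon)$, Taylor's theorem and Cauchy–Schwarz give

$$D(P',P)\ge\sum_{a\in E}\frac{(P'_a-P_a)^2}{2(P_a+P'_a+\varepsilon)}\ge\frac{x^2}{2(P(E)+P'(E)+\rho)}\ge\frac{x^2}6.$$

If $P(E)\le2\rho$, the second inequality yields $x^2\le2D(5\rho+x)$. Hence $x\le2D+\sqrt{10\rho D}\le\theta\rho+5D/\theta$. ∎

The next lemma is a standard FTRL bound, proved here for completeness.

**Lemma 11.** *Let $\phi_t(q)=\sum_i\phi_{t,i}(q_i)$ and $\phi_0=0$. Suppose that each $f=\phi_{t,i}$ with $t\ge1$ is continuous on $[0,\infty)$, smooth on $(0,\infty)$, and has $f'(0+)=-\infty$. Suppose also that $f''$ is nonincreasing, $x^2f''(x)$ is nondecreasing, and $xf''(x)\ge4$ on $(0,1]$. Let $g_{t,i}\le1$, and let $q_t$ maximize $\sum_{s<t}\langle g_s,q\rangle-\phi_t(q)$ over $\mathcal Q$. Then, for all $n$ and $u\in\mathcal Q$,*

$$\sum_{t\le n}\langle g_t,u-q_t\rangle\le\phi_n(u)+\sum_{t\le n}\Big(\phi_{t-1}(q_t)-\phi_t(q_t)+\sum_i\frac{2g_{t,i}^2}{\phi_{t,i}''(q_{t,i})}\Big).$$

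**Proof.** Let $G_t=\sum_{s\le t}g_s$ and $\Phi_t(G)=\max_{q\in\mathcal Q}\{\langle G,q\rangle-\phi_t(q)\}$. First-order optimality of $q_t$ gives

$$\Phi_t(G_t)\le\Phi_t(G_{t-1})+\langle g_t,q_t\rangle+\max_{x\ge0}\{\langle g_t,x-q_t\rangle-D_{\phi_t}(x,q_t)\}.$$

Consider one coordinate of the maximum, with $q=q_{t,i}$ and $f=\phi_{t,i}$. On $(0,2q]$, we have $f''\ge f''(q)/4$. The derivative of the concave objective at $2q$ is at most $1-qf''(q)/4\le0$, so its maximizer lies in $[0,2q]$. There the objective is at most

$$g_{t,i}(x-q)-\frac{f''(q)(x-q)^2}8\le\frac{2g_{t,i}^2}{f''(q)}.$$

Also, $\Phi_t(G_{t-1})\le\Phi_{t-1}(G_{t-1})+\phi_{t-1}(q_t)-\phi_t(q_t)$. Sum over $t$, and use $\Phi_0(0)=0$ and $\Phi_n(G_n)\ge\langle G_n,u\rangle-\phi_n(u)$. ∎

## Appendix C. Proofs for Section 4

**Lemma 12.** *In the stochastic regime, run Algorithm 2 on a set of rounds in which each round is selected using only the past and $\mathbb A_t$. Let $\hat R^{\max}\ge0$ be the largest value ever taken by a coordinate of $\hat R$. Then, summing over these rounds,*

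$$\mathbb E\sum_t\delta_{t,I_t}+\mathbb E\hat R^{\max}\lesssim H\ln T.$$

**Proof.** Write $d_t=\sum_{i\in\mathbb A_t}p_{t,i}\delta_{t,i}$, $R=\mathbb E\sum_td_t$ and $R^c=\mathbb E\sum_t\delta_{t,c_t}$. The sampling rule gives $p_{t,c_t}\ge1/2$ and $q_{t,i}\le2p_{t,i}$ on $\mathbb A_t$. Note that $H\ge K$.

*The index rule.* By Hoeffding's inequality and a union bound, all confidence intervals are valid with probability at least $1-2K/T^3$. On this event, if $c_t=i$ is suboptimal and $s_i\ge1$, then $\Delta_i\le\delta_{t,i}\le2\sqrt{2\ln(T)/s_i}$. The rounds with $I_t=c_t=i$ therefore cost at most

$$1+\sum_{1\le s\le8\ln(T)/\Delta_i^2}2\sqrt{\frac{2\ln T}s}\le1+\frac{16\ln T}{\Delta_i}.$$

Since $p_{t,c_t}\ge1/2$, we obtain $R^c\lesssim H\ln T$.

*The FTRL bound.* By (2), $\sum_{i\in\mathbb A_t}q_{t,i}\hat r_{t,i}=-\hat r_{t,c_t}$. Apply Lemma 11 with $\phi_{t,i}(x)=-16\beta_{t,i}\sqrt x$ and $\beta_{0,i}=0$, taking $u$ to be zero or a unit vector. For every $n$,

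$$\max\{0,\max_i\hat R_{n,i}\}+\sum_{t\le n}\hat r_{t,c_t}\le Z,\tag{13}$$

where $Z$ is the following sum of nonnegative terms over all rounds of the monitor:

$$Z=16\sum_{t,i}(\beta_{t,i}-\beta_{t-1,i})\sqrt{q_{t,i}}+\sum_t\sum_{i\in\mathbb A_t}\frac{\hat r_{t,i}^2\,q_{t,i}^{3/2}}{2\beta_{t,i}}.$$

By (2), a term of the second sum has conditional mean at most $(1-p_{t,i})\sqrt{q_{t,i}}/\beta_{t,i}$. Let $z_i$ be the value of $z_{t,i}$ after the last round. Since $z_{t,i}$ at most doubles in one round, $\sum_{t:c_t=i}(1-p_{t,i})/\sqrt{z_{t,i}}\le3\sqrt{z_i}$. Together with $\sqrt n-\sqrt{n-1}\le1/\sqrt n$, this gives

$$\mathbb EZ\le\mathbb E\Big[19\sum_i\sqrt{z_i}+17\sum_t\sum_{i\in\mathbb A_t\setminus\{c_t\}}\sqrt{\frac{q_{t,i}}{n_{t,i}}}\Big].\tag{14}$$

*Self-bounding.* In every round,

$$\Delta_{c_t}(1-p_{t,c_t})\le2d_t,\qquad\sum_{i\in\mathbb A_t\setminus\{c_t\}}\Delta_iq_{t,i}\le2d_t.\tag{15}$$

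For the first inequality, if $c_t$ is optimal, every other active arm has gap at least $\Delta_{c_t}$. Otherwise $\Delta_{c_t}\le\delta_{t,c_t}\le2d_t$. For the second, a suboptimal arm $i$ contributes at most $2p_{t,i}\delta_{t,i}$. An optimal arm $i\ne c_t$ contributes at most $\delta_{t,c_t}\le2p_{t,c_t}\delta_{t,c_t}$.

Insert $19\sqrt z\le\Delta z/8+722/\Delta$ and $17\sqrt{q/n}\le\Delta q/8+578/(\Delta n)$ into (14). By (15),

$$\mathbb EZ\le R/2+O(H\ln T).$$

The conditional mean of $\hat r_{t,c_t}$ is $d_t-\delta_{t,c_t}$, so (13) implies $R-R^c\le\mathbb EZ$. Hence $R$ and $\mathbb EZ$ are both $O(H\ln T)$.

*The largest estimate.* The conditional mean of $-\hat r_{t,c_t}$ is at most $\delta_{t,c_t}$. By (2) and (15), its conditional variance is at most $2(1-p_{t,c_t})\le4Hd_t$. Inequality (13) and Doob's $L^2$ inequality give

$$\mathbb E\hat R^{\max}\le\mathbb EZ+R^c+2\sqrt{4HR}\lesssim H\ln T.\qquad\blacksquare$$

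**Proof.** (Of Theorem 4) Condition on the loss sequence and on the monitors' randomness. This fixes the rounds given to the fallback, because rule (5) does not depend on the fallback's actions. The fallback thus faces a fixed sequence. If $t^\circ$ is its last round, its conditional per-action regret is $O(\Gamma_{t^\circ})$. If it never plays, this regret is zero.

*Adversarial regime.* By (2), the regret of a monitor against $a$ equals the expectation of its final estimate $\hat R_a$. A monitor plays only when (5) is false for its own estimates, and $\hat r_{t,a}\le1$. Its final estimate is therefore at most $\sqrt T+\Gamma_T+1$. There are at most three monitors and $\Gamma_T\ge\sqrt T$, so $R_{T,a}\lesssim\Gamma_T$.

Only the classes $d\le\lceil\log_2A\rceil$ occur. A geometric sum gives $\Gamma_T\lesssim\sqrt{AT}$, and Cauchy–Schwarz gives $\Gamma_T\lesssim\sqrt{\ln(2A)\sum_t|\mathbb A_t|}$.

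*Stochastic regime.* Apply Lemma 12 to each monitor, conditionally on the history when it starts. The monitors' total ordering regret is $O(H\ln T)$, and this also bounds their per-action regret. By (5), $\Gamma_{t^\circ}$ is at most the value $\hat R^{\max}$ of the third monitor. The fallback's expected per-action regret is therefore $O(H\ln T)$ as well.

Finally, the fallback plays only if all three monitors reach $\hat R^{\max}\ge\sqrt T$. Applying Markov's inequality conditionally to each monitor bounds the probability of this event by $O((H\ln T/\sqrt T)^3)$. On this event, the fallback adds at most $T$ to the ordering regret. This proves the bound on $\bar R_T$. ∎
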